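# Sharp Landmark Requirements for Nyström Kernel Stein Discrepancy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method speeds up goodness-of-fit tests based on the kernel Stein discrepancy (KSD) by projecting onto $m$ of the $n$ observations. Kalinke, Szabó and Sriperumbudur (2026) showed that the accelerated test keeps the separation rate $n^{-2\theta/(2\theta+1)}$ of the quadratic-time test against alternatives of smoothness $\theta$. They assume a sub-Gaussian feature map and use more than $\sqrt n$ landmarks. We remove the sub-Gaussian assumption and determine the worst-case separation rate of the same test as a function of $n$ and $m$, including logarithmic factors. For $\theta>1/2$, the quadratic-time rate is kept with $n^{1/(2\theta+1)}\log n$ landmarks and no condition on the spectrum. For $\theta\le1/2$, the requirement is governed by the spectrum instead. Both requirements come with matching lower bounds. For $\theta>1/2$ we also improve the rate itself: a regularized test with pivoted landmarks attains the minimax rate in subquadratic time, and in near-linear time under exponential spectral decay.

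## 1 Introduction

A goodness-of-fit (GoF) test decides from a sample of $P$ whether $P$ equals a given target $P_0$. Tests built on the KSD (Chwialkowski et al., 2016; Liu et al., 2016) work on general domains and need neither the normalizing constant of $P_0$ nor samples from it. Their cost, however, is quadratic in the sample size $n$.

Kalinke et al. (2025) lowered this cost with a Nyström estimator (N-KSD) that uses $m$ uniformly sampled landmarks. The closest work to ours is Kalinke et al. (2026), who analyze the resulting test. Their main theorem, on local consistency of the N-KSD test, gives the $\chi^2$-separation rate $n^{-2\theta/(2\theta+1)}$. It leaves three issues open. (i) It assumes that the Stein feature map is sub-Gaussian. (ii) It needs more than $\sqrt n$ landmarks however smooth the alternative is, and it has no matching lower bound. (iii) Its rate is not minimax. The regularized KSD test of Hagrass et al. (2024) is minimax for a range of $\theta$, but takes at least quadratic time.

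Related trade-offs are known in two-sample testing with bounded kernels. Chatalic et al. (2025) use the Nyström method under separation in maximum mean discrepancy. Choi and Kim (2024) and Mukherjee and Sriperumbudur (2025) use random features, and Choi et al. (2026) use fast summation for product kernels on $\mathbb R^d$. These results do not cover general Stein kernels, which are usually unbounded and not translation invariant.

This paper makes three **contributions**.

1. We prove level and local consistency of the N-KSD test without the sub-Gaussian assumption (Theorems 2 and 3). This matters because, for a valid KSD and an atomless target, no absolutely continuous alternative satisfies that assumption (Proposition 1).
2. We find the worst-case separation rate of this test for all $m\le n$ with $m\to\infty$ (Theorems 3 and 4). Table 1 shows the resulting landmark requirements.
3. For $\theta>1/2$, we give a Nyström test that attains the minimax rate. It also runs faster than the N-KSD test with the previously required number of landmarks (Theorem 7).

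| Smoothness | Spectral decay | Sufficient in Kalinke et al. (2026) | Sharp order (Corollary 5) |
|---|---|---|---|
| $\theta>1/2$ | polynomial | $m\gg (n\log^3n)^{1/(2-\gamma)}$ | $n^{1/(2\theta+1)}\log n$ |
| $\theta>1/2$ | exponential | $m\gg\sqrt n\log^2n$ | $n^{1/(2\theta+1)}\log n$ |
| $\theta\le1/2$ | polynomial | $m\gg (n\log^3n)^{1/(2-\gamma)}$ | $(n\log^{1-\gamma}n)^{1/(2-\gamma)}$ |
| $\theta\le1/2$ | exponential | $m\gg\sqrt n\log^2n$ | $\sqrt n\log n$ |

*Table 1: Landmarks needed to keep the quadratic-time rate. The decay exponent $\gamma$ is defined in Section 3.2. The last column uses no sub-Gaussian assumption.*

Sections 2 and 3 fix the notation and the testing problem. Section 4 states the results and Section 5 proves them. Auxiliary lemmas and external results are in the appendices.

## 2 Notations

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the kernel, the target and the fixed parameters of the problem. We write $a\asymp b$ if also $b\lesssim a$, and $a_n\gg b_n$ if $a_n/b_n\to\infty$. The order on self-adjoint operators is $\preceq$, and $A+\lambda$ means $A+\lambda I$. The pseudoinverse of a matrix $G$ is $G^-$. We abbreviate $E_P[f\mathbf 1_F]$ as $E_P[f;F]$. The norm of $L^2(P_0)$ is $\|\cdot\|_0$. Norms and inner products without subscripts are those of the feature space.

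## 3 Background

### 3.1 Kernel Stein Discrepancy

We use the general framework of Hagrass et al. (2024) and Kalinke et al. (2026). The first assumption below holds throughout.

**Assumption 1 (Stein kernel).** $K_0$ is a continuous kernel on a separable topological space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. With $\varphi(x)=K_0(\cdot,x)$ and $k(x)=K_0(x,x)$, we have $0<E_{P_0}k<\infty$ and $E_{P_0}\varphi=0$.

Whenever they exist, set
$$\mu_P=E_P\varphi,\qquad C_P=E_P[\varphi\otimes\varphi],\qquad \mathcal N_P(\lambda)=\operatorname{tr}\big(C_P(C_P+\lambda)^{-1}\big).$$
The KSD is $D_P=\|\mu_P\|$.

**Assumption 2 (Validity).** If $E_P\sqrt k<\infty$ and $D_P=0$, then $P=P_0$.

Let $T$ be the integral operator of $K_0$ on $L^2(P_0)$, with positive eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\phi_j$. For $P\ll P_0$, let $u_P=dP/dP_0-1$ and $\chi_P=\|u_P\|_0$. If $\chi_P<\infty$, then $\mu_P=E_{P_0}[u_P\varphi]$ and $D_P=\|T^{1/2}u_P\|_0$. We drop the subscript from $\mu_P,D_P,u_P,\chi_P$ when $P$ is clear.

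### 3.2 Nyström KSD for Goodness-of-Fit Testing

Let $X_1,\dots,X_n$ be i.i.d. from $P$. Independently, draw $I_1,\dots,I_m$ i.i.d. uniformly from $\{1,\dots,n\}$. Let $\Pi$ be the orthogonal projection onto the span of $\varphi(X_{I_1}),\dots,\varphi(X_{I_m})$. With independent Rademacher signs $\varepsilon_i$, the N-KSD statistic and its wild bootstrap version are
$$\tilde D_n=\Big\|\Pi\,\frac1n\sum_{i=1}^n\varphi(X_i)\Big\|,\qquad \tilde B_n=\Big\|\Pi\,\frac1n\sum_{i=1}^n\varepsilon_i\varphi(X_i)\Big\|.$$
Each costs $O(nm+m^3)$ operations.

Fix $\alpha\in(0,1)$. Let $q$ be the $(1-\alpha)$-quantile of $W=\sum_j\lambda_jN_j^2$, where the $N_j$ are independent standard normals. Let $\tilde q$ be the empirical $(1-\alpha)$-quantile of $c_b$ draws of $n\tilde B_n^2$. The two **N-KSD tests** are
$$\mathbf 1\{n\tilde D_n^2>q\}\qquad\text{and}\qquad\mathbf 1\{n\tilde D_n^2>\tilde q\}.$$
We write $\tilde S_n$ for either one. The type II error of a test $S_n$ over a class $\mathcal P$ is $\beta(S_n,\mathcal P)=\sup_{P\in\mathcal P}E_P[1-S_n]$, where the expectation includes all auxiliary randomness.

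For fixed $\theta,R,\kappa>0$, the alternatives are
$$\mathcal P(\Delta)=\big\{P\ll P_0:\ E_Pe^{k/\kappa}\le2,\ \ u_P=T^\theta v\text{ for some }\|v\|_0\le R,\ \ \chi_P^2\ge\Delta\big\}.$$
This is the class of Kalinke et al. (2026), with their uniform bound on $\|T^{-\theta}u_P\|_0$ made explicit. Their Bernstein condition on $k$ is equivalent to our exponential moment bound, up to constants.

Spectral decay is described by one of the following functions on $(0,1]$:
$$h(\lambda)=\lambda^{-\gamma},\ \gamma\in(0,1]\quad\text{(polynomial)},\qquad h(\lambda)=\log(e/\lambda)\quad\text{(exponential)}.$$
In both cases $h\ge1$ is nonincreasing and $\lambda h(\lambda)$ is nondecreasing. For a fixed $c_h>0$, let
$$\mathcal P_h(\Delta)=\{P\in\mathcal P(\Delta):\mathcal N_P\le c_hh\text{ on }(0,1]\}.$$
Kalinke et al. (2026) use the centered covariance here. This changes $\mathcal N_P$ by at most one, and so affects only $c_h$.

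## 4 Accelerated Goodness-of-Fit Testing with Few Landmarks

### 4.1 Removing the Sub-Gaussian Assumption

The sub-Gaussian assumption of Kalinke et al. (2025, 2026) bounds the $\psi_2$-norm of $f-E_Pf$ by a multiple of its $L^2(P)$-norm, for all $f\in\mathcal H$. It implies that, for some $L$,
$$\|f-E_Pf\|_{L^4(P)}\le L\|f-E_Pf\|_{L^2(P)}\qquad\text{for all }f\in\mathcal H.\tag{1}$$
The next result (proved in Section 5.1) shows how restrictive this is.

**Proposition 1 (Sub-Gaussianity forces atoms).** Suppose that Assumption 2 holds, $P\ll P_0$, $E_Pk<\infty$, and (1) holds. Then every measurable set has $P$-measure zero or at least $1/(4(L+1)^4)$. In particular, no such $P$ exists if $P_0$ is atomless.

The local consistency theorem of Kalinke et al. (2026) assumes both validity and sub-Gaussianity. Its hypotheses therefore exclude all alternatives when, for example, $P_0$ has a Lebesgue density. None of the results below uses (1).

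We start with the level (proved in Section 5.2). It needs no spectral condition and no growth rate for $m$.

**Theorem 2 (Asymptotic level).** If $m\le n$ and $m,c_b\to\infty$, then $E_{P_0}\tilde S_n\to\alpha$.

### 4.2 Separation Rate of the N-KSD Test

Let $\ell_m=\log(em)$ in the *general case*. In the *bounded case*, where $\sup k<\infty$, let $\ell_m=1$. Put
$$\nu_m=\frac{\ell_m}{m},\qquad \eta_m^2=\frac{\nu_m\,h(\nu_m)}{m},$$
and define
$$\rho_{n,m}=\begin{cases}n^{-\frac{2\theta}{2\theta+1}}+\nu_m^{2\theta},&\theta>1/2,\\[2mm] \Big(\dfrac1n+\dfrac{\nu_m}{m}+\dfrac{\eta_m}{\sqrt n}\Big)^{\frac{2\theta}{2\theta+1}},&\theta\le1/2.\end{cases}\tag{2}$$
Our two main theorems (proved in Sections 5.3 and 5.4) identify $\rho_{n,m}$ as the worst-case separation rate.

**Theorem 3 (Local consistency).** Let $m\le n$, $m\to\infty$, $c_b\ge1$ and $\Delta_n\gg\rho_{n,m}$. Then $\beta(\tilde S_n,\mathcal P_h(\Delta_n))\to0$. If $\theta>1/2$, then also $\beta(\tilde S_n,\mathcal P(\Delta_n))\to0$.

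**Theorem 4 (Matching lower bound).** Fix $\theta>0$, $h$, and either the general or the bounded case. Let $m\le n$, $m,c_b\to\infty$, and let $\Delta_n>0$ satisfy $\liminf\Delta_n/\rho_{n,m}=0$. Then there are a target $P_0$, a kernel $K_0$ satisfying Assumptions 1 and 2, and constants $R,\kappa,c_h$, none depending on $n$, such that
$$\limsup_{n\to\infty}\beta(\tilde S_n,\mathcal P_h(\Delta_n))\ge1-\alpha.$$
In the bounded case, $K_0$ is bounded.

Solving (2) for $m$ gives the landmark requirement (see Section 5.5).

**Corollary 5 (Number of landmarks).** Let $m\le n$, $m,c_b\to\infty$, and
$$m_n^*=\begin{cases}n^{1/(2\theta+1)}\ell_n,&\theta>1/2,\\ (n\ell_n^{1-\gamma})^{1/(2-\gamma)},&\theta\le1/2,\text{ polynomial decay},\\ (n\ell_n\log n)^{1/2},&\theta\le1/2,\text{ exponential decay}.\end{cases}$$
If $m\gtrsim m_n^*$, then the conclusions of Theorem 3 hold for every $\Delta_n\gg n^{-2\theta/(2\theta+1)}$. Otherwise they fail for some such $\Delta_n$, some target, some kernel and some constants $R,\kappa,c_h$.

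**Remark 6.**

(a) **Comparison with Kalinke et al. (2026).** Corollary 5 gives local consistency of the same tests with fewer landmarks in every regime. It drops the sub-Gaussian assumption and the lower bound on the covariance norm. For $\theta>1/2$ it also drops spectral decay. For example, $\theta=2$ needs $n^{1/5}\log n$ landmarks. The case $m>n$ is covered with the rate $\rho_{n,n}$, because the proof uses the landmarks only through lower bounds on $\|\Pi\mu\|$.

(b) **Why fewer landmarks suffice.** The earlier analysis approximates $\mu$ to accuracy about $n^{-1/2}$. A test only needs $n\|\Pi\mu\|^2\to\infty$, which can hold even when $\Pi\mu$ approximates $\mu$ poorly.

(c) **The transition at $\theta=1/2$.** Under polynomial decay, the exponent of $m_n^*$ drops from $1/(2-\gamma)$ to below $1/2$ as soon as $\theta$ exceeds $1/2$. For $\theta\le1/2$, a local alternative can remove all mass from a region where $k$ is bounded, so that no landmark falls there. For $\theta>1/2$ it cannot.

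(d) **Scope of the lower bound.** Theorem 4 concerns the N-KSD test and the worst Stein kernel with the given decay bound. A particular kernel may need fewer landmarks.

### 4.3 Minimax Rate with Pivoted Landmarks

To improve the rate itself, we change the test. We combine three known ideas: covariance regularization (Hagrass et al., 2024), testing a learned witness on held-out data (Kübler et al., 2022; Shekhar et al., 2022), and randomly pivoted Cholesky (Chen et al., 2025).

Given $\lambda=\lambda_n\in[n^{-1}\log^4n,1]$, set
$$M=\lceil\lambda^{-1}\log^3n\rceil,\qquad m=2\lceil h(\lambda)\log^2n\rceil,\qquad N=\lfloor(n-M)/2\rfloor.$$
Split the data into a pilot sample $(Z_i)_{i\le M}$ and two samples $(X_i')_{i\le N}$ and $(X_i'')_{i\le N}$.

1. Choose $m$ landmarks successively from the pilot sample. At each step, select $z$ with probability proportional to the squared distance from $\varphi(z)$ to the span of the features already selected. Stop early if all these distances vanish. Call the final span $V$.
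2. Compute the witness
$$\hat f=\arg\max_{f\in V}\Big\{\frac2N\sum_if(X_i')-\frac1M\sum_if(Z_i)^2-\lambda\|f\|^2\Big\}.$$
3. With $z_{1-\alpha}$ the standard normal quantile, set
$$\hat S_n=\mathbf 1\Big\{\sum_i\hat f(X_i'')>z_{1-\alpha}\Big(\sum_i\hat f(X_i'')^2+N\lambda\|\hat f\|^2\Big)^{1/2}\Big\}.$$

Step 1 is a partial Cholesky factorization and costs $O(Mm^2)$. Let $G_{mm},G_{mM},G_{mN}$ be the Gram matrices of the landmarks against themselves, the pilot sample and $(X_i')$. The coefficients of $\hat f$ are
$$(M^{-1}G_{mM}G_{mM}^{\mathsf T}+\lambda G_{mm})^-N^{-1}G_{mN}\mathbf 1_N.$$
The total cost is therefore $O(nm+Mm^2)$, and no bootstrap is needed. The following guarantee is proved in Section 5.6.

**Theorem 7 (Local consistency of the pivoted test).** Let $\theta>1/2$ and $\alpha<1/2$. Suppose that $E_{P_0}e^{k/\kappa}\le2$ and $\mathcal N_{P_0}\le c_hh$ on $(0,1]$. Then $\limsup E_{P_0}\hat S_n\le\alpha$, and
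$$\beta(\hat S_n,\mathcal P(\Delta_n))\to0\qquad\text{whenever}\qquad\Delta_n\gg\lambda^{2\theta}+\frac{\sqrt{h(\lambda)}}{n}.$$
In particular:

- Under polynomial decay, $\lambda=n^{-2/(4\theta+\gamma)}$ gives the rate $n^{-4\theta/(4\theta+\gamma)}$. The runtime is $n^{\max\{4\theta+3\gamma,\,2+4\gamma\}/(4\theta+\gamma)}$, up to logarithms.
- Under exponential decay, $\lambda=n^{-1}\log^4n$ gives the rate $\sqrt{\log n}/n$. The runtime is $O(n\log^5n)$.

**Remark 8.**

(a) **Optimality.** These are the minimax rates identified by Hagrass et al. (2024, Theorem 6) for $\lambda_j\asymp j^{-1/\gamma}$ and $\lambda_j\asymp e^{-j}$. For these spectra and $\sup k\le\kappa\log2$, the classical argument of Ingster (1987) gives the lower bound directly for our class. Let $J$ count the eigenvalues that are at least $(\Delta/R^2)^{1/(2\theta)}$, and take $u=\sqrt{\Delta/J}\sum_{j\le J}\pm\phi_j$. For small $\Delta$, Lemma A.2(ii) shows that these define members of $\mathcal P(\Delta)$. The likelihood ratio of their uniform mixture has second moment at most $\cosh(n\Delta/J)^J\le e^{n^2\Delta^2/(2J)}$. This tends to one below the stated rates.

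(b) **Runtime.** The polynomial runtime exponent is less than $(2+4\gamma)/(2+\gamma)\le2$. It is also less than $3/(2-\gamma)$, the exponent of $m^3$ under the earlier landmark requirement.

(c) **Tuning.** Under exponential decay, one choice of $\lambda$ serves all $\theta>1/2$. Under polynomial decay the choice depends on $\theta$ and $\gamma$. We do not address adaptation.

## 5 Proofs

To prove a statement uniformly over a class, we prove it along an arbitrary sequence $P=P_n$ from the class.

Let $U$ be the number of distinct indices among $I_1,\dots,I_m$. For $m\le n$ we have $EU\ge n(1-e^{-m/n})\ge m/2$. The Efron–Stein inequality gives $\operatorname{Var}U\le m/2$. Hence
$$\Pr(U<m/4)\le8/m.\tag{3}$$
Given the indices, the observations at the distinct indices are i.i.d. from $P$.

### 5.1 Proof of Proposition 1

In this proof, $\|\cdot\|_p$ is the $L^p(P)$-norm and $c=(L+1)^2$. For $f\in\mathcal H+\mathbb R$, (1) gives $\|f\|_4\le(L+1)\|f\|_2$. Together with $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, this yields $\|f\|_2\le c\|f\|_1$.

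Let $F=\{dP/dP_0\le t\}$, with $t$ so large that $P(F^c)\le1/(4c^2)$. Then $\|f\mathbf 1_{F^c}\|_1\le\|f\|_2/(2c)$, so
$$\|f\mathbf 1_F\|_2\le\|f\|_2\le2c\|f\mathbf 1_F\|_1.\tag{4}$$

We claim that $\mathcal H+\mathbb R$ is dense in $L^1(P|_F)$. Otherwise, the Hahn–Banach theorem gives a function $g$ that vanishes off $F$, is not $P$-a.s. zero, satisfies $|g|\le1$, and has $E_P[gf]=0$ for all $f\in\mathcal H+\mathbb R$. Then $P_0+t^{-1}gP$ is a probability measure, is at most $2P_0$, differs from $P_0$, and has zero KSD. This contradicts Assumption 2.

By density and Fatou's lemma, the inequality between the outer terms of (4) holds for every indicator $f=\mathbf 1_A$. Thus $P(A\cap F)$ is zero or at least $1/(4c^2)$. Letting $t\to\infty$ proves the first claim. The second follows because $P\ll P_0$ is atomless when $P_0$ is. ∎

### 5.2 Proof of Theorem 2

We prove a stronger statement, which Section 5.4 also uses. Theorem 2 is the case $P_n=P_0$.

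**Claim.** Let $m\le n$ and $m,c_b\to\infty$. Suppose that $\int(1+k)\,d|P_n-P_0|\to0$ and that $n\|\Pi\mu_{P_n}\|^2\to0$ in probability. Then $E_{P_n}\tilde S_n\to\alpha$.

**Limit without projection.** Take i.i.d. maximally coupled pairs $(X_i,X_i^0)$ with marginals $P_n$ and $P_0$. Each coupling fails with probability $o(1)$, and
$$E\|\varphi(X_i)-\varphi(X_i^0)\|^2\le2\int k\,d|P_n-P_0|\to0.$$
With two independent sign sequences, define
$$Y_0=\frac1{\sqrt n}\sum_i(\varphi(X_i)-\mu_{P_n}),\qquad Y_s=\frac1{\sqrt n}\sum_i\varepsilon_i^{(s)}\varphi(X_i),\quad s=1,2.$$
Define $Y_s^0$ in the same way from the $X_i^0$ and $\mu_{P_0}=0$. The summands are centered and independent, so $E\|Y_s-Y_s^0\|^2\to0$. By Theorem B.1, $(Y_0^0,Y_1^0,Y_2^0)$ converges weakly to three centered Gaussian elements with covariance $C_{P_0}$. They are independent because the cross-covariances vanish.

**The projection is negligible.** Fix $J$. By (3), with probability tending to one there are $J$ distinct landmark indices, and the coupling succeeds at the first $J$ of them. On this event $\Pi\succeq\Pi^0$, where $\Pi^0$ projects onto the span of the corresponding $\varphi(X_i^0)$.

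The operator $I-\Pi^0$ annihilates those $J$ summands of $Y_s^0$. The other summands are centered and independent given the indices and those $J$ points. So $\|(I-\Pi^0)Y_s^0\|$ has second moment at most $\tau_J(P_0)$, in the notation of Lemma A.3. That lemma gives $\tau_J(P_0)\to0$ as $J\to\infty$. Hence $(I-\Pi)Y_s\to0$ in probability.

**Calibration.** We have $\sqrt n\tilde D_n=\|\Pi Y_0+\sqrt n\Pi\mu_{P_n}\|$. Therefore $n\tilde D_n^2$ and two bootstrap draws converge jointly to independent copies of $W$. The distribution function $F_W$ is continuous, and it is strictly increasing on $[0,\infty)$.

We conclude as in Hoeffding (1952). The empirical distribution function $\hat F$ of the bootstrap draws satisfies $E\hat F(x)\to F_W(x)$ and $E\hat F(x)^2\to F_W(x)^2$. So $\hat F(x)\to F_W(x)$ in probability for each $x$, and hence $\tilde q\to q$ in probability. Both rejection probabilities tend to $\alpha$. ∎

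### 5.3 Proof of Theorem 3

**Reduction.** Since $\Pi$ is a contraction,
$$\sqrt n\tilde D_n\ge\sqrt n\|\Pi\mu\|-\Big\|\frac1{\sqrt n}\sum_i(\varphi(X_i)-\mu)\Big\|.$$
The last term has second moment at most $E_Pk\le\kappa$. Likewise $E[n\tilde B_n^2]\le\kappa$. The empirical $(1-\alpha)$-quantile of nonnegative numbers is at most their mean divided by $\alpha$, so $E\tilde q\le\kappa/\alpha$. It thus suffices to prove
$$n\|\Pi\mu\|^2\to\infty\quad\text{in probability}.\tag{5}$$
Let $j=\lfloor m/8\rfloor$. By (3), we may replace $\Pi$ with the projection $\Pi_{2j}$ generated by $2j$ i.i.d. points $Z_i\sim P$. By Lemma A.2(i),
$$D^2\gtrsim\chi^{2+1/\theta}\ge\Delta_n^{(2\theta+1)/(2\theta)}.\tag{6}$$

**Case $\theta\le1/2$.** By (2) and (6),
$$D^2\gg\frac1n+\frac{\ell_m}{m^2}+\frac{\eta_m}{\sqrt n}.$$
Apply Lemma A.3 with $L=c_1\ell_j$, where $c_1$ comes from Lemma A.1. This gives $\tau_j(P)\lesssim\nu_jh(\nu_j)+1/j$, so $\tau_j(P)/j\lesssim\eta_m^2$.

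Fix $x>0$. Eventually $x/n\le D^2/2$, and Lemmas A.4 and A.1 give
$$\Pr\big(n\|\Pi_{2j}\mu\|^2<x\big)\lesssim\frac{\sqrt x\,\eta_m}{\sqrt n\,D^2}+\frac{\sqrt{\ell_m}}{mD}\to0.$$

**Case $\theta>1/2$.** Write $\mu=E_P[g\varphi]+\mu^\circ$ as in Lemma A.5. Since $\chi^2=\langle u,\mu\rangle\le\|u\|D$, we have $\|\mu^\circ\|\le D/4$.

The vector $\bar\mu=j^{-1}\sum_{i\le j}g(Z_i)\varphi(Z_i)$ lies in the range of $\Pi_{2j}$. Split the expectation below at $k=c_{2\theta}\ell_m$ and use Lemmas A.1 and A.5:
$$E\|\bar\mu-E_P[g\varphi]\|^2\le\frac{E_P[g^2k]}{j}\lesssim\frac{\ell_m\chi^2+m^{-2\theta}}{m}\lesssim\nu_m\chi^2.$$
The last step uses $\chi^2\gg\nu_m^{2\theta}\ge m^{-2\theta}$. By (6), $\nu_m\chi^2/D^2\lesssim\nu_m\chi^{-1/\theta}\to0$. Hence
$$\|(I-\Pi_{2j})\mu\|\le\|\mu-\bar\mu\|\le D/4+o_P(D).$$
So $\|\Pi_{2j}\mu\|\ge D/2$ with probability tending to one. Since $nD^2\to\infty$ by (6), this proves (5). ∎

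### 5.4 Proof of Theorem 4

We construct one target and one kernel, together with alternatives along a subsequence to which the Claim of Section 5.2 applies.

**The kernel.** Let $\mathcal X=\{0,1,2,\dots\}$ be discrete. The masses $q_i=P_0(\{i\})>0$ and weights $s_i$ are chosen below, with $s_0=0$ and $s_i>0$ for $i\ge1$. Let $(e_i)_{i\ge0}$ be the standard basis of $\ell^2$ and put
$$w=\sum_iq_i\sqrt{s_i}\,e_i,\qquad\psi(x)=\sqrt{s_x}\,e_x-w,\qquad K_0(x,y)=\langle\psi(x),\psi(y)\rangle.$$
The tests depend only on inner products of features, so we may compute with $\psi$ in place of $\varphi$. The embedding of $P$ is $\sum_i(P(\{i\})-q_i)\sqrt{s_i}e_i$, which vanishes exactly when $P=P_0$.

Each $n$ in the subsequence receives its own finite block of atoms, which includes two atoms $a$ and $b$. Its alternative is
$$P_n=P_0+t(\delta_a-\delta_b),\qquad0<t\le q_b.$$
Then
$$u=t\Big(\frac{\mathbf 1_a}{q_a}-\frac{\mathbf 1_b}{q_b}\Big),\qquad\chi^2=\frac{t^2}{q_a}+\frac{t^2}{q_b},\qquad\mu=t(\sqrt{s_a}e_a-\sqrt{s_b}e_b).$$

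Write $\Delta=\Delta_n$, $\lambda=\Delta^{1/(2\theta)}$ and $d^2=\lambda\Delta$. Pass to a subsequence along which $\Delta/\rho_{n,m}\to0$ and the same summand in (2) is always the largest. Then $\Delta\to0$, and one of the following holds:

- (A) $nd^2\to0$.
- (B) $\theta>1/2$ and $\lambda=o(\ell_m/m)$.
- (C) $\theta\le1/2$ and $d^2=o(\ell_m/m^2)$.
- (D) $\theta\le1/2$, $d^2=o(\eta_m/\sqrt n)$ and $\eta_m\ge n^{-1/2}$.

**Blocks in cases (A)–(C).** The block is $\{a,b\}$. Let $s=1$ in case (A) and $s=\ell_m$ otherwise. Set
$$s_a=s,\qquad q_a=\lambda/s,\qquad t=d/\sqrt s,\qquad q_b=\max\{t,q_a\},\qquad s_b=\lambda/q_b\le s.$$
Then $\Delta\le\chi^2\le2\Delta$. Since $q_as_a=q_bs_b=\lambda$, we have $\langle\mu,w\rangle=0$, and so
$$(Tu)(x)=\langle\mu,\psi(x)\rangle=\lambda u(x).\tag{7}$$
Thus $\|T^{-\theta}u\|_0^2=\chi^2/\Delta\le2$ and $D^2=\lambda\chi^2\le2d^2$.

In case (A), $n\|\Pi\mu\|^2\le2nd^2\to0$.

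In case (B), $mq_a\to0$ and $(t/q_a)^2=\ell_m\lambda^{2\theta-1}\to0$. In case (C), $mt\to0$ and $t\ge q_a$. In both cases $P_n(\{a,b\})=q_a+q_b=o(1/m)$. With probability tending to one, no landmark is $a$ or $b$. On that event $\Pi\mu=0$ by (7).

**Blocks in case (D).** The alternative empties $b$. Set
$$t=q_b=\Delta,\qquad s_b=\lambda/\Delta,\qquad q_a=\eta_m^{4\theta/(2\theta+1)},\qquad s_a=(\lambda/\eta_m)^2.$$
Since $\theta\le1/2$, we have $s_b\le1$ and $\lambda^2\le d^2=o(\eta_m^2)$, so eventually $s_a\le1$. Also $q_a,q_b\to0$ and $\chi^2\ge\Delta$. Substitution gives
$$t\sqrt{s_b}=q_b\sqrt{s_b}=d,\qquad t\sqrt{s_a}=d^2/\eta_m,\qquad(q_is_i)^\theta=t/\sqrt{q_i}\quad(i=a,b).\tag{8}$$

The function $f_i=\mathbf 1_i/q_i-1=\langle e_i,\psi(\cdot)\rangle/(q_i\sqrt{s_i})$ satisfies $\|f_i\|_0\le q_i^{-1/2}$ and $\|f_i\|\le1/(q_i\sqrt{s_i})$. By Lemma A.2(iii) and (8),
$$\|T^{-\theta}f_i\|_0\le q_i^{-1/2}(q_is_i)^{-\theta}=1/t.$$
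Since $u=t(f_a-f_b)$, we obtain $\|T^{-\theta}u\|_0\le2$.

We add masking atoms to the block. Let $s=1$ if the decay is polynomial with $\gamma=1$, and $s=\ell_m$ otherwise. In either case $s\,h(s/m)/m^2=\eta_m^2$. Choose $\zeta=\zeta_n\to0$ so slowly that
$$\zeta h(s/m)\to\infty\qquad\text{and}\qquad d^2=o(\sqrt\zeta\,\eta_m/\sqrt n).$$
Add $J=\lceil\zeta h(s/m)\rceil$ atoms, each of mass $1/m$ and weight $s$.

Given the landmark indices, each masking atom is missed with probability at least $(1-1/m)^m\ge1/4$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $J/8$ masking atoms are missed with probability at least $1-16/J$.

Let $w'$ be $w$ with the coordinates of the landmark atoms set to zero. On the event above, $\|w'\|^2\ge Js/(8m^2)\ge\zeta\eta_m^2/8$. The range of $\Pi$ is contained in
$$\operatorname{span}\{e_i:i\text{ is a landmark}\}\oplus\mathbb Rw'.$$
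The atom $b$ is not a landmark, because $P_n(\{b\})=0$. Hence $\|\Pi e_b\|\le q_b\sqrt{s_b}/\|w'\|$. By (8),
$$\|\Pi\mu\|\le\frac{d^2}{\eta_m}+\frac{\sqrt8\,d^2}{\sqrt\zeta\,\eta_m}=o(n^{-1/2}).$$

**Assembling the blocks.** None of the estimates above depends on the other blocks. Let $c=(1-\gamma)/2$ for polynomial decay with $\gamma<1$, and $c=1/2$ otherwise. In all four cases,
$$\omega_n:=te^{cs_a}+\sum_{i\in\text{block}}q_ie^{cs_i}\to0.$$
Indeed, in (A) and (D) the atoms $a,b$ have vanishing mass and weight at most one. In (B) and (C) their mass is $o(1/m)$, while $e^{c\ell_m}\le\sqrt{em}$. The masking atoms contribute at most $2\zeta h(1/m)e^{cs}/m\to0$.

Thin the subsequence so that its $l$-th term has $\omega_n\le2^{-l-1}$ and, in case (D), $\zeta\le2^{-l}$. Put the remaining mass on the atom $0$. Then $w\in\ell^2$, and $Ee^{cs_X}\le3/2$ under $P_0$ and every $P_n$. Since $k(x)\le2s_x+2\|w\|^2$, one value of $\kappa$ gives $Ee^{k/\kappa}\le2$ for all of them. In the bounded case all weights are at most one, so $K_0$ is bounded. Moreover, $\int(1+k)\,d|P_n-P_0|\lesssim\omega_n\to0$.

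It remains to check spectral decay. We have $C_{P_n}\preceq\operatorname{diag}(q_is_i)+t\,\psi(a)\otimes\psi(a)$. Hence, for $x\in(0,1]$,
$$\mathcal N_{P_n}(x)\le1+\sum_i\min\{1,q_is_i/x\}.$$
The atoms $a,b$ of block $l$ satisfy $q_is_i\le2^{-l}/c$, so all such atoms together contribute $O(\log(e/x))=O(h(x))$. By the monotonicity of $h(x)$ and $xh(x)$, the masking atoms of block $l$ contribute at most
$$2\zeta h(s/m)\min\{1,s/(mx)\}\le2^{1-l}h(x).$$
Thus $P_n\in\mathcal P_h(\Delta_n)$ with $R=2$ and fixed $\kappa,c_h$. The Claim gives $E_{P_n}\tilde S_n\to\alpha$ along the subsequence. ∎

### 5.5 Proof of Corollary 5

Let $\rho_n=n^{-2\theta/(2\theta+1)}$. For $\theta>1/2$, the ratio $\rho_{n,m}/\rho_n$ is bounded exactly when $\nu_m\lesssim n^{-1/(2\theta+1)}$. For $\theta\le1/2$, it is bounded exactly when $\eta_m^2\lesssim1/n$, because $\nu_m/m\le\eta_m^2$. Here $\eta_m^2=\ell_m^{1-\gamma}m^{\gamma-2}$ under polynomial decay, and $\eta_m^2\asymp\ell_m\log(m)/m^2$ under exponential decay.

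Each of these conditions is equivalent to $m\gtrsim m_n^*$. If it holds, apply Theorem 3. Otherwise choose $\Delta_n\gg\rho_n$ with $\liminf\Delta_n/\rho_{n,m}=0$ and apply Theorem 4. ∎

### 5.6 Proof of Theorem 7

Let $L=c_3\log(en)$, so that $E[k+k^2;k>L]\lesssim n^{-3}$ by Lemma A.1. Write
$$\hat C=\frac1M\sum_i\varphi(Z_i)\otimes\varphi(Z_i),\qquad A=C_P+\lambda,\qquad\hat A=\hat C+\lambda.$$

**Level.** Let $P=P_0$. The witness is independent of the $X_i''$. The test does not reject if $\hat f=0$, and it is invariant under positive scaling of $\hat f$. So it suffices to bound the rejection probability along an arbitrary deterministic sequence $f=f_n$ with $\langle f,Af\rangle=1$.

We have $E_{P_0}f=0$ and $f^2\le k/\lambda$. Hence
$$E_{P_0}f^4\le L/\lambda+\lambda^{-2}E_{P_0}[k^2;k>L]=o(N).$$
It follows that $N^{-1}\sum_if(X_i'')^2+\lambda\|f\|^2\to1$ in probability. Consider a subsequence with $E_{P_0}f^2\to\sigma^2\in[0,1]$. Along it, $N^{-1/2}\sum_if(X_i'')$ converges weakly to a centered normal law of variance $\sigma^2$, by Lyapunov's theorem (or by Chebyshev's inequality if $\sigma=0$). Since $z_{1-\alpha}>0$, the limiting rejection probability is at most $\alpha$.

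For the rest of the proof, let $P\in\mathcal P(\Delta_n)$. The separation condition and Lemma A.2(ii) give
$$\lambda\|u\|^2=o(\chi^2),\qquad n\chi^2\gg\sqrt{h(\lambda)}\ge1.\tag{9}$$
Both $\chi$ and $\|u\|$ are bounded over the class.

**Covariance comparison.** Let $Q$ and $\hat Q$ be the population and pilot second-moment operators of $\varphi\mathbf 1\{k\le L\}$. With probability tending to one, $Q+\lambda\preceq2(\hat Q+\lambda)$. This is immediate if $\|Q\|_{\rm op}<\lambda$. Otherwise it follows from Theorem B.2 with $\delta=1/n$, because $L\log(n)/(\lambda M)\to0$.

Also $\hat Q\preceq\hat C$, and eventually $\operatorname{tr}(C_P-Q)\le\lambda/2$. We may therefore work on the event
$$A\preceq3\hat A.\tag{10}$$

**The landmarks approximate $u$.** Let $Q_i$ be the projection onto the orthogonal complement of the first $i$ selected features, and let $t_i=\operatorname{tr}(Q_i\hat C)$. After an early stop, keep $Q_i$ constant and read $0/0$ as $0$. The selection rule gives
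$$E[Q_{i+1}\mid\text{pilot sample and first }i\text{ selections}]=Q_i-Q_i\hat CQ_i/t_i.\tag{11}$$

We first bound $t_i$, following Chen et al. (2025). Put $j=m/2$ and $r=\lceil2c_hh(\lambda)\rceil$. Let $\zeta$ be the sum of the eigenvalues of $\hat C$ beyond the largest $r$. The eigenvalues of $Q_i\hat CQ_i$ are dominated by those of $\hat C$, so its largest $r$ eigenvalues sum to at least $t_i-\zeta$. Thus
$$\operatorname{tr}\big((Q_i\hat CQ_i)^2\big)\ge\frac{(t_i-\zeta)_+^2}{r}\ge\frac{t_i(t_i-2\zeta)}{r}.$$
By (11), the conditional mean of $t_{i+1}-2\zeta$ is at most $(1-1/r)(t_i-2\zeta)$. Hence $Et_j\le2E\zeta+\kappa e^{-j/r}$.

At most $r$ eigenvalues of $C_{P_0}$ are at least $\lambda$, and the others sum to at most $2\lambda\mathcal N_{P_0}(\lambda)\le\lambda r$. Let $Q^\circ$ project onto the orthogonal complement of the eigenvectors with eigenvalue at least $\lambda$. Ky Fan's principle and Lemma A.5(i) give
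$$E\zeta\le\operatorname{tr}(Q^\circ C_P)\lesssim\lambda r+\chi^4.$$
Since $j/r\gtrsim\log^2n$, we conclude that $t_j/j=O_P(\lambda+\chi^4/j)$.

Next, evaluate (11) at $u$ and telescope:
$$E\sum_{i=j}^{2j-1}\frac{\langle Q_iu,\hat CQ_iu\rangle}{t_i}\le\|u\|^2.$$
We have $t_i\le t_j$ for $i\ge j$, and $j\to\infty$. With (9), this gives
$$\min_{j\le i<2j}\langle Q_iu,\hat CQ_iu\rangle=O_P\big((\lambda+\chi^4/j)\|u\|^2\big)=o_P(\chi^2).$$
For a minimizing $i$, set $y=Q_iu$ and $f=u-y\in V$. Then $\|y\|\le\|u\|$ and $\langle y,\hat Ay\rangle=o_P(\chi^2)$. By (10), also $E_Py^2=o_P(\chi^2)$. Lemma A.5 now yields
$$\langle f,\mu\rangle=\chi^2-E_P[gy]-\langle y,\mu^\circ\rangle\ge\tfrac34\chi^2-o_P(\chi^2),\tag{12}$$
$$\langle f,\hat Af\rangle\le2\langle u,\hat Au\rangle+2\langle y,\hat Ay\rangle=O_P(\chi^2).\tag{13}$$

**The witness.** Let $\Gamma$ be the inverse of the compression of $\hat A$ to $V$, extended by zero on $V^\perp$. Then $\hat f=\Gamma\hat\mu'$, where $\hat\mu'=N^{-1}\sum_i\varphi(X_i')$. Moreover,
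$$\langle x,\Gamma x\rangle=\sup_{0\ne v\in V}\frac{\langle v,x\rangle^2}{\langle v,\hat Av\rangle},\qquad\Gamma\hat A\Gamma=\Gamma.$$
By (10), $\Gamma\preceq\hat A^{-1}\preceq3A^{-1}$ and $\Gamma A\Gamma\preceq3\Gamma$. Put $S=\langle\mu,\Gamma\mu\rangle$. By (12) and (13), $\chi^2/S=O_P(1)$. So (9) gives $NS\to\infty$ in probability.

Condition on the pilot sample and the landmarks. The variable $\langle\hat f,\mu\rangle$ has mean $S$ and variance at most $3S/N$. Hence $\langle\hat f,\mu\rangle=S(1+o_P(1))$. The variable $\hat v=\langle\hat f,A\hat f\rangle$ has conditional mean at most
$$3S+\frac3N\operatorname{tr}(\Gamma C_P)\le3S+\frac9N\mathcal N_P(\lambda).$$
By Lemma A.5(i), (9) and $\lambda\ge1/n$,
$$\mathcal N_P(\lambda)\le2\mathcal N_{P_0}(\lambda)+O(\chi^4/\lambda)=o(n^2\chi^4).$$
Therefore $\hat v/(NS^2)\to0$ in probability.

**The test.** Now condition on $\hat f$ as well. The left side of the rejection rule has mean $N\langle\hat f,\mu\rangle$ and variance at most $N\hat v$. The expression under the square root has mean $N\hat v$. Since $\sqrt{N\hat v}=o_P(NS)$, the test rejects with probability tending to one. The two special cases follow by substituting the stated values of $\lambda$. ∎

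## Appendix A. Auxiliary Results

In Lemmas A.1, A.3 and A.4, the points $Z_1,Z_2,\dots$ are i.i.d. from $P$. We write $\Pi_i$ for the projection onto the span of $\varphi(Z_1),\dots,\varphi(Z_i)$, and $\sigma_i=\|(I-\Pi_i)\varphi(Z_{i+1})\|$.

**Lemma A.1 (Tails).** Suppose that $E_Pe^{k/\kappa}\le2$. Then $E_Pk\le\kappa$, $E\max_{i\le j}k(Z_i)\lesssim\ell_j$, and $E_P[k+k^2;k>L]\lesssim e^{-L/(2\kappa)}$. For each $p>0$ there is $c_p\ge1$, independent of $P$ and $j$, such that $E_P[k+k^2;k>c_p\ell_j]\lesssim j^{-p}$.

*Proof.* Jensen's inequality gives $E\max_{i\le j}k(Z_i)\le\kappa\log(2j)$. On $\{k>L\}$ we have $k+k^2\lesssim e^{k/(2\kappa)}\le e^{k/\kappa}e^{-L/(2\kappa)}$. These two facts give all claims in the general case. In the bounded case, the claims involving $\ell_j$ are immediate. ∎

Part (i) of the next lemma is the KSD lower bound used by Kalinke et al. (2026).

**Lemma A.2 (Interpolation).** Let $u=T^\theta v$ with $\|v\|_0\le R$, and let $\chi=\|u\|_0$.

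- (i) $\|T^{1/2}u\|_0^2\ge R^{-1/\theta}\chi^{2+1/\theta}$.
- (ii) If $\theta>1/2$, then $u$ has a representative in $\mathcal H$ with $\|u\|^2\le R^{1/\theta}\chi^{2-1/\theta}$.
- (iii) If $\theta\le1/2$, then every $f\in\mathcal H$ lies in the range of $T^\theta$, and $\|T^{-\theta}f\|_0\le\|f\|_0^{1-2\theta}\|f\|^{2\theta}$.

*Proof.* Use the singular value decomposition of the inclusion $\mathcal H\to L^2(P_0)$. It shows that suitable representatives of $\sqrt{\lambda_j}\phi_j$ are orthonormal in $\mathcal H$, and that their orthogonal complement consists of $P_0$-null functions. By Hölder's inequality, $s\mapsto\sum_j\lambda_j^sa_j^2$ is log-convex. Apply this to the coefficients of $u$ at the exponents $(-2\theta,0,1)$ for (i), and at $(-2\theta,-1,0)$ for (ii). For (iii), apply it to the coefficients of $f$ at $(-1,-2\theta,0)$. ∎

The next proof uses a leave-one-out argument familiar from ridge regression (see Mourtada and Rosasco, 2022).

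**Lemma A.3 (Mean residual).** Suppose that $E_Pk<\infty$, and let $\tau_j(P)=E\sigma_j^2$. Then $\tau_j(P)$ decreases to zero, and for all $j\ge1$ and $L>0$,
$$\tau_j(P)\le\frac{2L}{j}\mathcal N_P\Big(\frac Lj\Big)+E_P[k;k>L].$$

*Proof.* Monotonicity follows from $\tau_j=E\operatorname{tr}((I-\Pi_j)C_P)$. Let $\Sigma_i=\sum_{l\le i}\varphi(Z_l)\otimes\varphi(Z_l)$ and
$$a=\langle\varphi(Z_j),(\Sigma_{j-1}+L)^{-1}\varphi(Z_j)\rangle.$$
Since $I-\Pi_{j-1}\preceq L(\Sigma_{j-1}+L)^{-1}$, we have $\sigma_{j-1}^2\le La$. If $k(Z_j)\le L$, then $a\le1$, and the Sherman–Morrison formula gives
$$a\le\frac{2a}{1+a}=2\langle\varphi(Z_j),(\Sigma_j+L)^{-1}\varphi(Z_j)\rangle.$$
By exchangeability, the last inner product has mean $j^{-1}E\operatorname{tr}(\Sigma_j(\Sigma_j+L)^{-1})$. By operator convexity of the inverse, this is at most $j^{-1}\mathcal N_P(L/j)$. If $k(Z_j)>L$, use $\sigma_{j-1}^2\le k(Z_j)$. This proves the bound for $\tau_{j-1}\ge\tau_j$.

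Finally, $x\mathcal N_P(x)\to0$ as $x\to0$ by dominated convergence. Letting $j\to\infty$ and then $L\to\infty$ gives $\tau_j\to0$. ∎

The following lemma is the key step for $\theta\le1/2$. It remains useful when the landmarks capture only a small fraction of $\mu$.

**Lemma A.4 (Captured signal).** Suppose that $E_Pk<\infty$ and $0<b\le D^2/2$. Then
$$\Pr\big(\|\Pi_{2j}\mu\|^2<b\big)\le\frac2{D^2}\sqrt{\frac{b\,\tau_j(P)}{j}}+\frac{2}{jD}\,E\max_{i\le j}\sqrt{k(Z_i)}.$$

*Proof.* Define
$$r_i=(I-\Pi_i)\mu,\qquad\xi_i=\|\Pi_{i+1}\mu\|^2-\|\Pi_i\mu\|^2,\qquad F_i=\{\|\Pi_i\mu\|^2<b\}.$$
The events $F_i$ decrease. On $F_i$,
$$E[r_i(Z_{i+1})\mid Z_1,\dots,Z_i]=\langle r_i,\mu\rangle=D^2-\|\Pi_i\mu\|^2\ge D^2/2.$$
Summing over $j\le i<2j$ gives
$$\frac{jD^2}{2}\Pr(F_{2j})\le E\sum_i\mathbf 1_{F_{i+1}}|r_i(Z_{i+1})|+E\sum_i\mathbf 1_{F_i\setminus F_{i+1}}|r_i(Z_{i+1})|.$$

For the first sum, one Gram–Schmidt step gives $|r_i(Z_{i+1})|=\sigma_i\sqrt{\xi_i}$. Telescoping gives $\sum_i\mathbf 1_{F_{i+1}}\xi_i\le b$. By the Cauchy–Schwarz and Jensen inequalities, the first expectation is at most $\sqrt{bj\tau_j(P)}$.

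The second sum has at most one nonzero term, and that term is at most $D\max_{j\le i<2j}\sqrt{k(Z_{i+1})}$. Dividing by $jD^2/2$ completes the proof. ∎

**Lemma A.5 (Smooth alternatives).** Let $\theta>1/2$ and $P\in\mathcal P(\Delta)$ with $\Delta>0$. Let $u\in\mathcal H$ be as in Lemma A.2(ii). The following hold with constants independent of $P$ and $\Delta$.

- (i) $C_P\preceq2C_{P_0}+B$ for some $B\succeq0$ with $\operatorname{tr}B\lesssim\chi^4$. Moreover, $E_Pu^2\lesssim\chi^2$.
- (ii) $\mu=E_P[g\varphi]+\mu^\circ$, where $|g|\le1$, $E_Pg^2\lesssim\chi^2$ and $\|u\|\|\mu^\circ\|\le\chi^2/4$.

*Proof.* We have $\chi\le R\|T\|_{\rm op}^\theta$, so $\|u\|$ is bounded too. Let $F=\{|u|>1/2\}$. Since $u^2\le\|u\|^2k$, we have $k\gtrsim\chi^{-(2-1/\theta)}$ on $F$. The exponent $2-1/\theta$ is positive, so Lemma A.1 gives
$$E_Q[k;F]\lesssim\chi^4\qquad\text{for every }Q\text{ with }E_Qe^{k/\kappa}\le2.\tag{14}$$

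For (i), take $B=E_P[\varphi\otimes\varphi;F]$ and note that $dP/dP_0\le3/2$ off $F$. Then $E_Pu^2=\langle u,C_Pu\rangle\le2\chi^2+\|u\|^2\operatorname{tr}B\lesssim\chi^2$.

For (ii), let $\chi_0>0$ be a small constant. If $\chi>\chi_0$, take $g=1$ and $\mu^\circ=0$. Suppose that $P_0$ violates $E_{P_0}e^{k/\kappa}\le2$. Then some bounded truncation of $e^{k/\kappa}$ has $P_0$-mean above $2$ and $P$-mean at most $2$. This bounds $\chi$ away from zero over the class, so the choice $g=1$ covers every $P$.

It remains to treat $\chi\le\chi_0$ when (14) applies to $P_0$. Take
$$g=\frac{u}{1+u}\mathbf 1_{F^c},\qquad\mu^\circ=E_{P_0}[u\varphi;F].$$
Then $\mu=E_P[g\varphi]+\mu^\circ$, $|g|\le1$ and $E_Pg^2\le2\chi^2$. Finally, $\|u\|\|\mu^\circ\|\le\|u\|^2E_{P_0}[k;F]\lesssim\chi^4$, which is at most $\chi^2/4$ if $\chi_0$ is small enough. ∎

## Appendix B. External Results

**Theorem B.1 (Central limit theorem; Ledoux and Talagrand, 1991, Chapter 10).** Let $v_1,v_2,\dots$ be i.i.d. centered elements of a separable Hilbert space with $E\|v_1\|^2<\infty$. Then $n^{-1/2}\sum_{i\le n}v_i$ converges weakly to the centered Gaussian law with covariance $E[v_1\otimes v_1]$.

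**Theorem B.2 (Rudi et al., 2015, Proposition 8, up to an absolute constant).** Let $v_1,\dots,v_M$ be i.i.d. elements of a separable Hilbert space with $\|v_i\|^2\le L$. Put $Q=E[v_1\otimes v_1]$ and $\hat Q=M^{-1}\sum_iv_i\otimes v_i$. Let $0<\lambda\le\|Q\|_{\rm op}$ and $\delta\in(0,1/2)$. With probability at least $1-2\delta$,
$$\big\|(Q+\lambda)^{-1/2}(Q-\hat Q)(Q+\lambda)^{-1/2}\big\|_{\rm op}\le c\,(x+\sqrt x),\qquad x=\frac{L}{\lambda M}\log\frac{4\operatorname{tr}Q}{\lambda\delta},$$
where $c$ is an absolute constant.
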